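\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}

\begin{document}

\title[Bandits of few linear parameters]{A second moment proof of the regret bound for continuum armed bandits of few linear parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic bandits on a ball in $\R^d$ whose mean reward is a smooth function of $k$ unknown linear forms. Tyagi, Stich and G\"artner used low-rank matrix recovery to obtain regret $n^{\frac{k+1}{k+2}}(\log n)^{\frac{1}{k+2}}$ in $n$ rounds, up to factors polynomial in $k$ and $d$, for $k\ge3$. We give a short proof of this bound under the same assumptions. The hidden subspace is read off from an average of independent rank one matrices, and the only estimate needed for that average is its variance. The proof covers every $k\ge1$, and shows that not knowing the subspace costs only an additive term of order $\sqrt n$. A separate appendix proves the bound for the original algorithm as well.
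\end{abstract}

\maketitle

\section{Introduction}

In a stochastic continuum armed bandit problem, a player picks points $x_1,\dots,x_n$ from a compact set $S\subset\R^d$. After each pick the player sees a noisy value of an unknown function $r$ at that point. The regret is the expected reward lost by not playing a maximizer of $r$ in every round. If $r$ is only known to be Lipschitz, the worst case regret has order $n^{\frac{d+1}{d+2}}$ \cite{BSY}. For large $d$ this is almost linear, so further structure is needed.

\subsection*{Reward functions of few linear parameters}
Tyagi, Stich and G\"artner \cite{TSG} assume that $r(x)=g(Ax)$ for an unknown $k\times d$ matrix $A$. Their main theorem concerns $k\ge3$, noise variance $\sigma^2$, a conditioning parameter $\alpha$ that is polynomial in $1/d$, and a horizon $n=\Omega(\mathrm{poly}(k)\,\mathrm{poly}(d))$. It says that their algorithm CAB-LP has regret
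\begin{equation}\label{eq:tsg}
O\left(\frac{k^{13}d^2\sigma^2(\log n)^4}{\alpha^6}\,n^{\frac4{k+2}}+n^{\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}\right).
\end{equation}
CAB-LP estimates the row space of $A$, following \cite{FSV,TC}, and then runs Kleinberg's algorithm CAB1 \cite{Kle} on the estimate. The analysis of the first step uses the restricted isometry property, the error bound for the matrix Dantzig selector \cite{CP}, a matrix Chernoff inequality and Wedin's perturbation theorem. It also needs a step size that balances Taylor error against noise, and enough resampling for such a step size to exist. Djolonga, Krause and Cevher \cite{DKC} independently followed a similar route for rewards in a reproducing kernel Hilbert space.

\subsection*{Other related work}
One can avoid matrix recovery by estimating whole gradients, as is done for active subspaces \cite{CG}. That analysis still relies on matrix concentration and on accurate gradients. The closest work to ours is by Yuan, Xu, Kpotufe and Hsu \cite{YXKH}, on regression. They observe that smoothed gradients lie exactly in the hidden subspace, and they multiply two independent estimates of such a gradient. Our estimator is theirs, with Gaussian smoothing replaced by the one-point spherical estimate of Flaxman, Kalai and McMahan \cite{FKM}, and with one sample per factor. We do not need their analysis, which uses Hermite expansions and matrix concentration.

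On a ball, an error in direction causes only a quadratic loss in reward. This has been used for linear bandits \cite{RT}, phase retrieval \cite{LH} and ridge bandits with a known link \cite{RHJR}. Lemma~\ref{lem:loss} is a version of that fact for subspaces. Two-phase schemes also appear in recent work on single-index and multi-index bandits \cite{DBG,DDBG}. Those papers treat random contexts, under a positive mean derivative or a monotonicity assumption, and neither assumption is available here.

\subsection*{Our contributions}
We keep the two-phase plan of \cite{TSG} and its second phase, and simplify the first. The step size does not depend on $n$, no point is resampled, and no convex program is solved. The analysis of this phase has no failure events. It uses the divergence theorem, the variance of a sample mean, and the optimality of the truncated singular value decomposition. The only other input is the textbook bound for UCB on finitely many arms, which \cite{TSG} also needs. The outcome, Theorem~\ref{thm:main}, is \eqref{eq:tsg} without its first term and for all $k\ge1$.

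For readers who want \eqref{eq:tsg} for CAB-LP itself, Theorem~\ref{thm:orig} provides it. That proof uses two standard probabilistic inequalities, but no recovery theorem, restricted isometry property or perturbation theorem. It plays no part in the proof of Theorem~\ref{thm:main}.

\subsection*{Organization of the paper}
Section~\ref{sec:setup} fixes the model. Section~\ref{sec:idea} describes the approach and states the results, Section~\ref{sec:analysis} contains the analysis, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} proves the two lemmas, and Appendix~\ref{app:orig} treats CAB-LP.

\section{Problem Setup}\label{sec:setup}

The model is that of \cite{TSG}. We write $|\cdot|$ for the Euclidean norm and $B_d(\ell)$ for the ball of radius $\ell$ about the origin of $\R^d$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $s_i(\cdot)$ is the $i$th largest singular value.

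The strategy set is $S=B_d(1+\nu)$, where $\nu>0$. Playing $x_t\in S$ in round $t$ yields the reward
\[
r(x_t)+\eta_t,\qquad r(x)=g(Ax),
\]
where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables. As in \cite{TSG}, the matrix $A\in\R^{k\times d}$ is taken to have orthonormal rows. Let $V$ be its row space and $P=A^TA$ the orthogonal projection onto $V$.

The function $g$ is $C^2$ on $B_k(1+\nu)$, and its partial derivatives of orders $0$, $1$ and $2$ are at most a constant $C_2$ in absolute value. Dividing all rewards by $C_2$, we take $C_2=1$. Then on $S$,
\begin{equation}\label{eq:smooth}
r(x)=r(Px),\qquad \nabla r(x)\in V,\qquad |r|\le1,\qquad|\nabla r|\le\sqrt k,\qquad\|\nabla^2r\|\le k.
\end{equation}
The conditioning assumption is $s_k(\E[\nabla r(x)\nabla r(x)^T])\ge\alpha>0$ for $x$ uniform on the unit sphere $\Sph$. Equivalently,
\begin{equation}\label{eq:alpha}
\E\langle v,\nabla r(x)\rangle^2\ge\alpha\qquad\text{for every unit vector }v\in V.
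\end{equation}
Summing over an orthonormal basis of $V$ shows that $\alpha\le1$. The player knows $k,d,\sigma,\alpha$ and the horizon $n\ge3$.

\medskip\noindent\textbf{Regret after $n$ rounds.} Let $x^*$ maximize $r$ on $S$. By \eqref{eq:smooth} we may choose $x^*\in V$. The regret is
\[
R(n)=\sum_{t=1}^n\E[r(x^*)-r(x_t)].
\]
We abbreviate
\[
\theta=\Big(\frac{\log n}{n}\Big)^{\frac1{k+2}},\qquad\text{so that}\qquad n\theta=n^{\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}.
\]
From here on, implied constants may depend on $\nu$, but not on $k,d,n,\sigma$ or $\alpha$.

\section{Main idea and Results}\label{sec:idea}

To find $V$ we do not have to estimate any gradient accurately. An average of gradients over a ball still lies in $V$, so the bias of smoothing does no harm as long as \eqref{eq:alpha} survives up to a constant. The two phases are as follows.

\begin{enumerate}
\item \textbf{PHASE 1} (Subspace recovery). In $n_1$ rounds we form an unbiased estimate $\widehat M$ of a matrix $M$ whose column space is exactly $V$. We let $\widehat V$ be the span of the top $k$ left singular vectors of $\widehat M$. Since $|r|\le1$, these rounds contribute regret $R_1\le2n_1$.

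\item \textbf{PHASE 2} (Optimization). We run UCB on a grid in the $k$-dimensional ball $S\cap\widehat V$. Let $x^{**}$ maximize $r$ on that ball. The regret of this phase is $R_2+R_3$, where
\[
R_2=\sum_{t>n_1}\E[r(x^{**})-r(x_t)],\qquad R_3=(n-n_1)\,\E[r(x^*)-r(x^{**})].
\]
\end{enumerate}

The next lemma, proved in Appendix~\ref{app:proofs}, bounds the loss in $R_3$ by the \emph{square} of the estimation error. It does not require the error to be small. This is why a variance bound suffices.

\begin{lemma}\label{lem:loss}
Let $M$ be a matrix with column space $V$, and let $\widehat M$ be any matrix of the same size. Let $\widehat V$ be the span of the top $k$ left singular vectors of $\widehat M$, with ties broken arbitrarily. Then
\[
r(x^*)-\max_{S\cap\widehat V}r\;\le\;4(1+\nu)\sqrt k\;\frac{\|\widehat M-M\|^2}{s_k(M)^2}.
\]
\end{lemma}

\subsection*{Main results}
The first theorem concerns the simplified scheme, listed as Algorithm~\ref{alg} below.

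\begin{theorem}\label{thm:main}
Let $D=k^{9/4}d^2(1+\sigma^2)/\alpha^2$. For all $k\ge1$ and $n\ge3$, Algorithm~\ref{alg} has regret
\[
R(n)=O\Big(D\sqrt n+(\sqrt k+\sigma)\,n^{\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}\Big).
\]
If $n\ge D^{2(k+2)/k}$, the first term can be omitted.
\end{theorem}

The threshold is at most $D^6$, which is polynomial in $k$ and $d$ when $1/\alpha$ is. So under the hypotheses of \cite{TSG} we obtain \eqref{eq:tsg}, and in fact its second term alone.

The factor $\sqrt k+\sigma$ is the Lipschitz constant plus the noise level. It comes only from $R_2$, that is, from the phase we share with \cite{TSG}, where it is absorbed into the $O(\cdot)$ of the bound for CAB1. Section~\ref{sec:params} shows that \eqref{eq:tsg} has to be read as containing a factor that grows with $k$.

\begin{theorem}[\cite{TSG}]\label{thm:orig}
Let $k\ge3$ and $n\ge n_0k^6/\alpha^4$. Then CAB-LP has regret
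\[
R(n)=O\left(\frac{k^{13}d^2\sigma^2(\log n)^4}{\alpha^6}\,n^{\frac4{k+2}}+(\sqrt k+\sigma)\,n^{\frac{k+1}{k+2}}(\log n)^{\frac1{k+2}}\right).
\]
Here $n_0$ and the implied constant depend only on $\nu$ and the tuning constants of CAB-LP.
\end{theorem}

\section{Analysis}\label{sec:analysis}

If $\theta>1/7$, every algorithm has $R(n)\le2n\le14n\theta$, and both theorems hold. We therefore assume $\theta\le1/7$.

\subsection{Analysis of the subspace recovery phase}
Fix the step size $\epsilon=\sqrt\alpha/(4k)\le1/4$. A \emph{trial} takes two rounds. Draw $x,w,w'$ independently and uniformly from $\Sph$, and play the points
\[
(1-\epsilon)x+\epsilon w\qquad\text{and}\qquad(1-\epsilon)x+\epsilon w'.
\]
Both lie in the unit ball. If $y$ and $y'$ are the two rewards, the trial returns the matrix
\begin{equation}\label{eq:Z}
Z=(d/\epsilon)^2\,y\,y'\;w\,(w')^T.
\end{equation}
The next lemma identifies its mean. The proof is in Appendix~\ref{app:proofs}.

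\begin{lemma}\label{lem:mean}
The matrix $M=\E Z$ has column space $V$, and $s_k(M)\ge\alpha/4$.
\end{lemma}

Let $\widehat M$ be the average of $J$ independent trials, so that $n_1=2J$. Given $x,w,w'$, the rewards $y$ and $y'$ are independent, and each has second moment at most $1+\sigma^2$. Since $\|w(w')^T\|_F=1$,
\begin{equation}\label{eq:var}
\E\|\widehat M-M\|_F^2=\frac{\E\|Z-M\|_F^2}{J}\le\frac{\E\|Z\|_F^2}{J}\le\frac{d^4(1+\sigma^2)^2}{\epsilon^4J}.
\end{equation}

\subsection{Analysis of the optimization phase}
Identify $S\cap\widehat V$ with $B_k(1+\nu)$ by an orthonormal basis of $\widehat V$. The arms of this phase are the points of $(1+\nu)G$, where
\begin{equation}\label{eq:grid}
G=\frac{7\theta}{\sqrt k}\,\mathbb Z^k\cap B_k(1).
\end{equation}

\subsection*{Bounding $R_2$}
We use the following bound \cite[Theorem 7.2, rescaled]{LS}. Consider $K$ arms with means in $[-1,1]$ and $\mathcal N(0,\sigma^2)$ noise. Over at most $n$ rounds, UCB tuned for horizon $n$ has expected regret at most $8\sigma\sqrt{nK\log n}+6K$ against the best arm. The rest is the discretization argument of \cite{Kle}.

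\begin{proposition}\label{prop:R2}
However $\widehat V$ is chosen in PHASE 1, we have $R_2=O((\sqrt k+\sigma)n\theta)$.
\end{proposition}

\begin{proof}
Condition on PHASE 1. Rounding each coordinate towards zero moves a point of $B_k(1)$ to a point of $G$ at distance at most $7\theta$. So some arm has mean at least $r(x^{**})-7(1+\nu)\sqrt k\,\theta$.

The lattice cubes centred at the points of $G$ have disjoint interiors and lie in $B_k(3/2)$. That ball has volume at most $(\frac32\sqrt{2\pi e/k})^k\le(7/\sqrt k)^k$. Hence the number of arms is $K\le\theta^{-k}=n\theta^2/\log n$, and
\[
R_2\le7(1+\nu)\sqrt k\,n\theta+8\sigma n\theta+6n\theta.\qedhere
\]
\end{proof}

\subsection*{Bounding $R_3$}
Take expectations in Lemma~\ref{lem:loss}, and insert Lemma~\ref{lem:mean}, the bound \eqref{eq:var} and the value of $\epsilon$. This gives
\begin{equation}\label{eq:R3}
R_3\le n\cdot4(1+\nu)\sqrt k\cdot\frac{16}{\alpha^2}\cdot\frac{256\,k^4d^4(1+\sigma^2)^2}{\alpha^2J}=2^{14}(1+\nu)\,\frac{nD^2}{J}.
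\end{equation}

\subsection{Bounding the total regret}
It remains to choose the number of trials.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $J=\lceil D\sqrt n\,\rceil$. If $2J\ge n$, then $R(n)\le2n\le4J=O(D\sqrt n)$. Otherwise $R_1\le4J$ and \eqref{eq:R3} give $R_1+R_3=O(D\sqrt n)$, and Proposition~\ref{prop:R2} bounds $R_2$. Finally, $n\ge D^{2(k+2)/k}$ implies $D\sqrt n\le n^{\frac{k+1}{k+2}}\le n\theta$.
\end{proof}

\begin{algorithm}[ht]
\caption{The simplified scheme (play stops after round $n$)}\label{alg}
\begin{enumerate}
\item Set $\epsilon=\sqrt\alpha/(4k)$ and $J=\lceil D\sqrt n\,\rceil$.
\item \textbf{PHASE 1.} Run $J$ trials and average the matrices \eqref{eq:Z}. Let $\widehat V$ be the span of the top $k$ left singular vectors of the average.
\item \textbf{PHASE 2.} Run UCB on the grid $(1+\nu)G\subset S\cap\widehat V$, with $G$ as in \eqref{eq:grid}.
\end{enumerate}
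\end{algorithm}

\subsection{Remarks on the parameters}\label{sec:params}
The following two comparisons with \cite{TSG} are not used in the proofs.

\emph{The horizon.} The proof in \cite{TSG} requires $n$ to be at least of order $(k^{11}d^4\sigma^2/\alpha^4)^{\frac{k+2}{k-2}}$. Our threshold is $(k^{9/2}d^4(1+\sigma^2)^2/\alpha^4)^{\frac{k+2}{k}}$. For fixed $\sigma>0$ it is of no larger order.

\emph{The dependence on $k$.} No algorithm satisfies \eqref{eq:tsg} with a constant independent of $k$. To see this, let $k$ be large, $d=k^2$, $\nu=\sigma=1$ and $n=\lceil k^{k/8}\rceil$. Fix $A$, draw $a$ uniformly from $\{a\in[-1,1]^k:|a|\ge1\}$, and put
\[
g(u)=|u|^2/k+\tfrac1{12}\max\{0,\,1+\langle a,u\rangle-2|a|\}^3 .
\]
The derivative bounds hold with $C_2=1$. The second summand vanishes on $B_k(1)$, so \eqref{eq:alpha} holds with $\alpha=4/(k^2d)$. At a fixed $u\in B_k(2)$, that summand is nonzero only if $a$ is within distance $k^{1/4}$ of the line $\R u$. By the volume of a cylinder, this has probability at most $(Ck^{-1/4})^k=o(1/n)$, where $C$ is absolute.

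Now couple a run on $g$ with a run on $|u|^2/k$. With probability $1-o(1)$ the runs agree, the second summand is never seen, and every round loses at least $1/12$. So the regret is $\Omega(n)$ for some $a$, whereas both terms of \eqref{eq:tsg} are $o(n)$ as $k\to\infty$.

\section{Concluding Remarks}\label{sec:concl}

The regret bound of \cite{TSG} follows from two facts. Smoothing keeps gradients inside the hidden subspace, and the cost of using a wrong subspace is quadratic in the error. Together they reduce the first phase to the variance computation \eqref{eq:var}.

\subsection*{Improved regret bounds}
The estimate $R_1+R_3=O(D\sqrt n)$ does not depend on what is played inside $S\cap\widehat V$. Any better algorithm for the $k$-dimensional problem therefore transfers to $d$ dimensions at this additive cost.

\subsection*{Future work}
We have not optimized the powers of $d$ and $\alpha$ in $D$. Like CAB-LP, our algorithm needs a lower bound on $\alpha$ as input. It would be useful to remove that requirement with an equally short argument.

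\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:loss}}
Let $\widehat P$ be the orthogonal projection onto $\widehat V$, and let $Q=I-\widehat P$. The matrix $\widehat P\widehat M$ is a best approximation of rank at most $k$ to $\widehat M$ in operator norm, and $M$ has rank $k$. Hence $\|Q\widehat M\|\le\|\widehat M-M\|$, and so $\|QM\|\le2\|\widehat M-M\|$. We have $P=MM^+$, where the pseudoinverse $M^+$ has norm $1/s_k(M)$. This gives the familiar estimate
\[
\|QP\|\le2\|\widehat M-M\|/s_k(M).
\]
The point $\widehat Px^*$ lies in $S\cap\widehat V$. Using \eqref{eq:smooth}, $x^*=Px^*$ and $PQP=(QP)^T(QP)$, we get
\[
r(x^*)-r(\widehat Px^*)=r(x^*)-r(P\widehat Px^*)\le\sqrt k\,|PQPx^*|\le(1+\nu)\sqrt k\,\|QP\|^2 .
\]
The two displays prove the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}
Given $x$, the vectors $\frac d\epsilon yw$ and $\frac d\epsilon y'w'$ are independent and have the same mean $b(x)$. Thus $M=\E[b(x)b(x)^T]$. Let $\xi$ be uniform in $B_d(1)$. The area of $\Sph$ is $d$ times the volume of $B_d(1)$, so the divergence theorem gives
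\[
b(x)=\frac d\epsilon\,\E_w\big[r((1-\epsilon)x+\epsilon w)\,w\big]=\E_\xi\big[\nabla r((1-\epsilon)x+\epsilon\xi)\big].
\]
The gradients on the right lie in $V$ and are taken at points within distance $2\epsilon$ of $x$. By \eqref{eq:smooth},
\[
b(x)\in V\qquad\text{and}\qquad|b(x)-\nabla r(x)|\le2k\epsilon=\sqrt\alpha/2 .
\]
So the symmetric matrix $M$ has its column space inside $V$. For a unit vector $v\in V$, the triangle inequality in $L^2$ and \eqref{eq:alpha} give
\[
(v^TMv)^{1/2}=\big(\E\langle v,b(x)\rangle^2\big)^{1/2}\ge\sqrt\alpha-\sqrt\alpha/2 .
\]
Hence the column space is all of $V$, and $s_k(M)\ge\alpha/4$. \qed

\medskip
The proof of Theorem~\ref{thm:main} is now complete.

\section{The original algorithm}\label{app:orig}

Here we prove Theorem~\ref{thm:orig}. Implied constants may now also depend on the tuning constants of CAB-LP. As before we assume $\theta\le1/7$, which implies $\log n\ge k$.

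\subsection{Description of CAB-LP}
The tuning constants are $\rho\in(0,1)$, $\delta\in(0,\sqrt2-1)$, $\gamma>2\sqrt{\log12}>3$, $c_1>1$, $C_0>0$ and a sufficiently large $C'$. The sample sizes, rounded up to positive integers, are
\[
m=\frac{2k\log(nk^{5/2})}{\alpha\rho^2},\qquad
p=\frac{576\,c_1\log(36\sqrt2/\delta)}{\delta^2-\delta^3/9}\,k(d+m+1),\qquad
N=\frac{C'k^8d^2\sigma^2m^2}{\theta^4\alpha^2}.
\]
In particular $p\ge10^4k(d+m)$. In \cite{TSG}, $m$ and $p$ are called $m_{\mathcal X}$ and $m_\Phi$, and some of our factors $m$ appear as $\max\{d,m\}$. These are equal. Indeed, summing \eqref{eq:alpha} over $k-1$ orthonormal vectors of $V$ orthogonal to $\nabla r(0)$ gives
\[
(k-1)\alpha\le\E|\nabla r(Px)-\nabla r(0)|^2\le k^2\,\E|Px|^2=k^3/d,
\]
so that $d\le2k^2/\alpha\le m$.

The algorithm draws independent uniform points $z_1,\dots,z_m\in\Sph$, and matrices $B_1,\dots,B_p\in\{\pm1\}^{d\times m}$ with independent uniform entries. Let $B_{ij}$ be the $j$th column of $B_i$. Each of the points $z_j$ and $z_j+\epsilon B_{ij}/\sqrt p$ is played $N$ times. The average rewards $\tilde r$ have noise level $\tau=\sigma/\sqrt N$. Put
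\[
y_i=\frac1\epsilon\sum_{j=1}^m\big(\tilde r(z_j+\epsilon B_{ij}/\sqrt p)-\tilde r(z_j)\big),\qquad
\Phi(U)=\big(\langle B_i,U\rangle/\sqrt p\big)_{i\le p}.
\]
The Dantzig selector $\widehat X$ minimizes $\|U\|_*$ subject to $\|\Phi^*(y-\Phi(U))\|\le\lambda$. PHASE 2 is then run on the span of its top $k$ left singular vectors. The value of $\lambda$, which \cite{TSG} fixes in the proof of its Lemma 2, is
\[
\lambda=\sqrt{1+\delta}\left(\frac{\epsilon dmk^2}{2\sqrt p}+\frac{4\gamma\tau m\sqrt p}{\epsilon}\right).
\]
The step size $\epsilon$ is taken from the interval on which
\begin{equation}\label{eq:lambda}
\lambda<\frac{\theta\sqrt{(1-\rho)m\alpha}}{2\sqrt{C_0k}\,(\sqrt k+\sqrt2)}.
\end{equation}
This interval is nonempty for large $C'$, because $\inf_\epsilon\lambda=O(km\sqrt{\tau d})$. The steps have length $\epsilon\sqrt{d/p}\le2\lambda/m=O(m^{-1/2})$. Since $m\ge\log n$, all points played lie in $S$ once $n_0$ is large.

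\subsection{Proof of Theorem~\ref{thm:orig}}
We apply Lemma~\ref{lem:loss} to $\widehat X$ and $X=[\nabla r(z_1)\ \cdots\ \nabla r(z_m)]$. Two published inequalities are used.

\begin{itemize}
\item \emph{Matrix Chernoff bound} \cite{Tro}. Let $Y$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$, with $s_k(\E Y)\ge\mu$. Then $\mathbb P(s_k(Y)<(1-\rho)\mu)\le ke^{-\rho^2\mu/(2L)}$.

\item \emph{Contraction principle} \cite[proof of Theorem 4.12]{LT}. Let $T\subset\R^p$ be bounded, let $\zeta_i$ be independent uniform signs, and let $F$ be convex and increasing. Then $\E F(\sup_{u\in T}\sum_i\zeta_i|u_i|)\le\E F(\sup_{u\in T}\sum_i\zeta_iu_i)$.
\end{itemize}

Let $\Sigma=\sum_iB_i$. We have $\|\Sigma\|\le2\max u^T\Sigma v$, where $u$ and $v$ range over $\frac14$-nets of the two unit spheres, of sizes at most $9^d$ and $9^m$. With $\cosh t\le e^{t^2/2}$ this gives
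\begin{equation}\label{eq:mgf}
\E e^{t\|\Sigma\|}\le9^{d+m}e^{2pt^2}\qquad(t\ge0).
\end{equation}
Changing the signs of some of the $B_i$ does not change the law of $\Sigma$. Since $m\ge2k\log n$ and $p=O(km)$, each failure probability below is $O(1/n)$.

\medskip\noindent\emph{Step 1: $X$ is feasible.}
Apply \eqref{eq:mgf} with $t=1$ and a union bound. Except with probability $9^{d+m}(2/e)^p\le e^{-m}$, all $2^p$ sums $\sum_i\pm B_i$ have norm at most $3p$. By convexity, $\|\Phi^*h\|\le3\sqrt p\,\max_i|h_i|$ for every $h\in\R^p$.

Take $h=y-\Phi(X)$. Each $h_i$ is a Taylor remainder of size at most $\epsilon dmk/(2p)$ plus a centred Gaussian of variance $2m\tau^2/\epsilon^2$. Except with probability $2pe^{-4m}$, all these Gaussians have size at most $4\tau m/\epsilon$. Since $k\ge3$ and $\gamma>3$, it follows that $\|\Phi^*h\|\le\lambda$.

\medskip\noindent\emph{Step 2: a lower bound for $\Phi$.}
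We argue as in the small-ball method \cite{Men}. Let
\[
W=\sup_{\|U\|_*\le1}\sum_i\big(\E|\langle B_i,U\rangle|-|\langle B_i,U\rangle|\big).
\]
Symmetrization, the contraction principle and \eqref{eq:mgf} give
\[
\E e^{tW}\le\E\exp\Big(2t\sup_{\|U\|_*\le1}\sum_i\zeta_i|\langle B_i,U\rangle|\Big)\le\E e^{2t\|\Sigma\|}\le9^{d+m}e^{8pt^2}.
\]
With $t=1/(128\sqrt k)$, Markov's inequality shows that $W\le p/(8\sqrt k)$ except with probability $9^{d+m}e^{-p/(2048k)}\le e^{-m}$. The variable $\langle B_i,U\rangle$ has second moment $\|U\|_F^2$ and fourth moment at most $3\|U\|_F^4$. So $\E|\langle B_i,U\rangle|\ge\|U\|_F/\sqrt3$ by H\"older's inequality. Hence, for all $U$,
\begin{equation}\label{eq:lower}
|\Phi(U)|\ge\frac1p\sum_i|\langle B_i,U\rangle|\ge\frac{\|U\|_F}{\sqrt3}-\frac{\|U\|_*}{8\sqrt k}.
\end{equation}

\medskip\noindent\emph{Step 3: the error of $\widehat X$.}
This is the usual cone argument \cite{RFP,CP}. Let $\Delta=\widehat X-X$, and let $P'$ be the projection onto the row space of $X$. Put $\Delta_2=(I-P)\Delta(I-P')$ and $\Delta_1=\Delta-\Delta_2$. Then $\Delta_1$ has rank at most $2k$, and $\|\Delta_1\|_F\le\|\Delta\|_F$. The matrices $X$ and $\Delta_2$ have orthogonal row spaces and orthogonal column spaces. By Step 1,
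\[
\|X\|_*\ge\|\widehat X\|_*\ge\|X\|_*+\|\Delta_2\|_*-\|\Delta_1\|_* .
\]
Thus $\|\Delta\|_*\le2\|\Delta_1\|_*\le\sqrt{8k}\,\|\Delta\|_F$, and \eqref{eq:lower} gives $|\Phi(\Delta)|\ge\|\Delta\|_F/5$. Since $X$ and $\widehat X$ are both feasible,
\[
\tfrac1{25}\|\Delta\|_F^2\le\langle\Phi^*\Phi(\Delta),\Delta\rangle\le2\lambda\|\Delta\|_*\le2\lambda\sqrt{8k}\,\|\Delta\|_F .
\]
With \eqref{eq:lambda} we conclude that $\|\Delta\|_F^2=O(k\lambda^2)=O(\theta^2m\alpha/k)$.

\medskip\noindent\emph{Step 4: the regret.}
Apply the matrix Chernoff bound to $XX^T$ restricted to $V$, with $L=k$ and $\mu=m\alpha$. Except with probability $1/n$ we have $s_k(X)^2\ge(1-\rho)m\alpha$, and then $X$ has column space $V$. Lemma~\ref{lem:loss} now gives $r(x^*)-r(x^{**})=O(\theta^2)$, outside an event of probability $O(1/n)$. On that event the loss is at most $2$. Hence $R_3=O(n\theta^2+1)=O(n\theta)$.

Proposition~\ref{prop:R2} bounds $R_2$. Finally, $m=O(k\alpha^{-1}\log n)$ and $p=O(km)$, so
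\[
R_1\le2Nm(p+1)=O\left(\frac{k^{13}d^2\sigma^2(\log n)^4}{\alpha^6}\,n^{\frac4{k+2}}+\frac{k^3(\log n)^2}{\alpha^2}\right).
\]
The last term comes from rounding $N$ up. For $n\ge k^6/\alpha^4$ it is at most $\sqrt n(\log n)^2=O(n\theta)$. Adding $R_1$, $R_2$ and $R_3$ proves the theorem. \qed

\end{document}
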